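\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Reweighted Langevin Diffusions:\\ an Elementary Proof of Spectral Gap Enhancement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Lyu, Chen, Lyu and Hao concerns the Langevin generator with an added source term $\eps m(V)$, where $m$ is decreasing. It states that, at low noise and for small $\eps$, this term enlarges the spectral gap and concentrates the invariant measure on the global minimum of $V$. Their proof rests on the semiclassical description of metastable eigenfunctions. We give a proof that needs no such description. For potentials with several wells, which are the ones their argument treats, the gap statement comes from a Poincar\'e inequality on one convex set. Concentration comes from a comparison function and a coupling in the same set. A maximum principle supplies the gap statement for a single well. We also show that an integrability condition, implicit in the original proof, cannot be dropped.
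\end{abstract}

\section{Introduction}
A potential $V:\R^d\to\R$ with a unique global minimum $x^*$ can be minimized by sampling. The Langevin dynamics
\begin{equation}\label{sde}
dX_t=-\nabla V(X_t)\,dt+\sigma\,dB_t
\end{equation}
has the Gibbs measure $\nu\propto e^{-2V/\sigma^2}$ as its equilibrium, and $\nu$ collapses onto $x^*$ as $\sigma\to0$. If $V$ has other local minima, however, the spectral gap is exponentially small in this limit.

\citet{LCLH} proposed to reweight the particles at the rate $W=\eps m(V)$, with $m$ decreasing. Their main result, Theorem 4.5 of that paper, says that for small $\sigma$ and $\eps$ the gap grows with $\eps$ and the equilibrium becomes more concentrated at $x^*$. The form of $W$ matters, since a general reweighting can move the gap either way \citep{Rahimi}.

Their proof is the only one we know. It passes to the Witten Laplacian and expands its eigenpairs in $\eps$. It then evaluates the coefficients using the number and shape of the metastable eigenfunctions, which it imports from the Witten complex analysis of \citet{Nier}; see also \citet{HKN} and \citet{LS}. Potential theory gives a comparable description \citep{BGK}. Either theory requires a study of the wells of $V$ and the saddles between them.

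Much less is needed. To first order, the gap grows if the square of the first nonconstant eigenfunction $f$ gives more weight to high values of $V$ than $\nu$ does. If there is a second well, $f$ has small energy, so it is almost constant near $x^*$. The constant is almost zero, because $f$ has mean zero and $\nu$ is concentrated near $x^*$. Thus the mass of $f^2\nu$ lies away from $x^*$, and we never have to find out where.

Our tools are classical. Bounding a gap by a cutoff function is standard \citep{HKS}. Local Poincar\'e inequalities are used at low temperature by \citet{MS}, and \citet{LN} use one to show that a function of small energy is nearly constant near a minimum. Reflection coupling is due to \citet{LR}; see also \citet{Eberle}. For one well we use Bernstein's method, which applies the maximum principle to derivatives. In such a well, harmonic approximation \citep{Simon} describes eigenfunctions at distance $O(\sigma)$ from $x^*$, whereas we need a bound on a fixed neighborhood. \citet{Son} bounds the values of Langevin eigenfunctions by a maximum principle.

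This paper contributes the following:
\begin{itemize}
\item Both conclusions of the theorem, stated in Section \ref{sec:theory}, are proved for several wells in Appendices \ref{app:gap} and \ref{app:conc}. The proof uses no Witten complex, eigenvalue count, basin of attraction or eigenfunction expansion.
\item The one-well case is proved in Appendix \ref{app:one}. It falls under the original statement, but the original argument starts from a second local minimum.
\item No condition is placed on the critical points other than $x^*$. The first nonzero eigenvalue may be multiple, and $W$ may be unbounded below.
\end{itemize}

\section{Preliminary}
\subsection{Overdamped Langevin Dynamics}
Put $T=\sigma^2/2$ and let $\nu=Z^{-1}e^{-V/T}dx$ be the Gibbs probability measure. We write $\nu(u)=\int u\,d\nu$ and $\nu(u;A)=\int_Au\,d\nu$. For a constant positive definite matrix $C$, the preconditioned generator and its Dirichlet form are
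\[
\cL_Cu=T\operatorname{div}(C\nabla u)-\langle C\nabla V,\nabla u\rangle,
\qquad \cE(u)=T\,\nu(\langle C\nabla u,\nabla u\rangle).
\]
The operator $\cL=\cL_I$ generates \eqref{sde}. Its transition semigroup $P_s$ is Markov and symmetric in $L^2(\nu)$; see \citet{BGL}.

\subsection{Classical inequalities}
Besides Laplace's method, the Morse lemma and the min--max principle, we use three standard facts.
\begin{itemize}
\item[(F1)] If $D$ is a convex body on which $\nabla^2V\ge\kappa I$, $\kappa>0$, then \citep{BL}
\[
\nu(u^2;D)\le\frac T\kappa\,\nu(|\nabla u|^2;D)+\frac{\nu(u;D)^2}{\nu(D)}.
\]
\item[(F2)] If $E_0,E_1$ are the two lowest eigenvalues of a closed nonnegative form $Q$ with discrete spectrum, then $E_0+E_1\le Q(u)+Q(v)$ for orthonormal $u,v$ \citep{Fan}.
\item[(F3)] If $\Delta g+\beta\cdot\nabla g+cg=0$ on the unit ball, then $|\nabla^2g(0)|\le K\|g\|_{L^2}$. Here $K$ depends only on $d$ and on bounds for $\beta$, $c$ and finitely many of their derivatives \citep[Theorem 8.10 and Sobolev embedding]{GT}.
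\end{itemize}
The Morse lemma and (F3) are needed only for one well.

\section{Reweighted Langevin Diffusion}
The reweighted process of \citet{LCLH} solves $\partial_tp=\cL_C^\dagger p+\eps m(V)p$, where $\dagger$ is the adjoint in $L^2(dx)$, and is then normalized to have mass one. Let $\lambda_0(\eps)>\lambda_1(\eps)$ be the two largest eigenvalues of $\cL_C+\eps m(V)$ in $L^2(\nu)$. Let $\phi_\eps>0$ be the principal eigenfunction, with $\nu(\phi_\eps)=1$. The rate of convergence and the invariant measure of the process are
\[
G(\eps)=\lambda_0(\eps)-\lambda_1(\eps),\qquad \mu_\eps=\phi_\eps\,\nu .
\]
At $\eps=0$ we have $\phi_0=1$ and $\mu_0=\nu$, and $\gamma:=G(0)$ is the first nonzero eigenvalue of $-\cL_C$.

Subtracting a constant from the source turns it into a killing term. We set
\[
h=m(V(x^*))-m(V)\ge0,\qquad a=\nu(h),\qquad Q_\eps(u)=\cE(u)+\eps\,\nu(hu^2).
\]
If $E_0(\eps)<E_1(\eps)$ are the lowest eigenvalues of $Q_\eps$, then $G=E_1-E_0$, and $\phi_\eps$ is the ground state.

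\section{Theoretical properties}\label{sec:theory}
Theorems \ref{thm:gap} and \ref{thm:conc} below are the two conclusions of \citet[Theorem 4.5]{LCLH}. All proofs are in Appendix \ref{app}.

\subsection{Spectral gap enhancement}
\begin{assumption}\label{asmp}\leavevmode
\begin{itemize}
\item[(a)] $V$ is smooth, with a unique global minimum $x^*$, and $\nabla^2V(x^*)>0$.
\item[(b)] For small $\sigma$, both $V$ and $|\nabla V|^2/(2\sigma^2)-\Delta V/2$ tend to $+\infty$ at infinity.
\item[(c)] $m$ is strictly decreasing and $m(V)$ is smooth.
\item[(d)] $\int(1+|m(V)|)\,e^{-V/T_0}dx<\infty$ for some $T_0>0$.
\end{itemize}
\end{assumption}

Part (a) follows from the standing assumption of \citet{LCLH} and the Morse condition that they take from \citet{Nier}. Part (b) is contained in their Assumption 4.2. Part (c) is their condition on the source; their proof also uses strict monotonicity, and a constant $m$ has no effect. Part (d) says that $\nu$ and $\nu(m(V))$ exist. It is implicit in their expansion, whose first coefficient is $\lambda_0'(0)=\nu(m(V))$. We return to it in Proposition \ref{prop:int}.

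The gap statement rests on one inequality for the unperturbed operator.

\begin{lem}\label{lem:key}
Under Assumption \ref{asmp}, let $\sigma$ be small enough. If $-\cL_Cf=\gamma f$ and $\nu(f^2)=1$, then $\nu(hf^2)>\nu(h)$. The left side may be infinite.
\end{lem}

\begin{thm}\label{thm:gap}
Under Assumption \ref{asmp}, for every small enough $\sigma$ there is $\eps_0>0$ such that $G$ is strictly increasing on $[0,\eps_0]$.
\end{thm}

\subsection{Concentration of the invariant measure}
The original statement does not define ``concentrates more''. Its proof reads the phrase as lowering the eigenfunction at the other minima relative to its height near $x^*$. Its numerical section reads it as putting more mass near $x^*$. We prove both, for a range of $\eps$ that does not shrink with $\sigma$.

\begin{thm}\label{thm:conc}
Under Assumption \ref{asmp}, let $U$ be any sufficiently small open neighborhood of $x^*$. If $\sigma$ is small enough, depending on $U$, then for all $0<\eps\le1$,
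\[
\sup_{x\notin U}\phi_\eps(x)<\frac{\nu(\phi_\eps;U)}{\nu(U)},\qquad
\mu_\eps(U)>\nu(U),\qquad \mu_\eps(m(V))>\nu(m(V)).
\]
\end{thm}

\subsection{The integrability condition}
The next result is not used in the proofs of the theorems. It shows that (d) has to be read into the original statement.

\begin{prop}\label{prop:int}
There are a Morse double well $V$ on $\R$, with distinct critical values and polynomial tails, and a function $m$ bounded above, for which (a)--(c) hold and the conclusion of Theorem \ref{thm:gap} fails.
\end{prop}

\section{Conclusion}
Both effects of reweighting follow from estimates in a convex neighborhood of the global minimum, combined with the fact that the killing rate is bounded below outside it. The argument determines the sign of the change in the gap. It does not give sharp asymptotics for $G(\eps)$ or the size of $\eps_0$, and it does not address finite particle systems.

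\appendix
\section{Proofs}\label{app}
For $u\in C_c^\infty$ and $\psi=Z^{-1/2}e^{-V/(2T)}u$, integration by parts gives
\[
T\nu(|\nabla u|^2)=\int T|\nabla\psi|^2+\Big(\frac{|\nabla V|^2}{4T}-\frac{\Delta V}2\Big)\psi^2\,dx .
\]
By (b) and Rellich's theorem, $H^1(\nu)$ embeds compactly in $L^2(\nu)$. This is our only use of the second limit in (b). Each $Q_\eps$, on the functions where it is finite, is therefore a closed form with discrete spectrum. Cutting off and mollifying shows that $C_c^\infty$ is a core.

The substitution $x=x^*+C^{1/2}y$ preserves this compactness and turns $\cL_C$ into $\cL$. So we take $C=I$, $x^*=0$ and $V(0)=0$. All limits are as $T\to0$ unless stated otherwise. Constants do not depend on $T$, on $\eps$ or on the choice of eigenfunction.

Let $\omega$ be the least eigenvalue of $\nabla^2V(0)$, and put $\kappa=3\omega/4$. The sublevel sets of $V$ shrink to $0$, so we can fix $\delta>0$ such that
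\[
N=\{V\le\delta\}\subset D=\{V\le8\delta\}
\]
lie in a ball on which $\nabla^2V\ge\kappa I$. Both sets are convex. Put $\rho=\max_D|x|$. Laplace's method and (d) give, for each fixed $t>0$,
\begin{equation}\label{laplace}
Z\asymp T^{d/2},\qquad \nu(1+h;V\ge t)=O(Z^{-1}e^{-t/T}),\qquad a=O(T).
\end{equation}
The last bound uses $h=O(|x|^2)$ near $0$. By (c), $h$ has a positive lower bound outside any neighborhood of $0$. Testing $Q_\eps$ on the constant $1$ gives $E_0(\eps)\le\eps a$.

\subsection{The spectral gap}\label{app:gap}
\begin{proof}[\bf Proof of Lemma \ref{lem:key} when $V$ has a second strict local minimum]
Call that minimum $x_1$. Take a cutoff $\chi$ equal to $1$ near $x_1$, with support so small that it avoids $0$ and $V\ge V(x_1)+2c$ on $\operatorname{supp}\nabla\chi$ for some $c>0$. Then $\cE(\chi)=O(e^{-c/T})\,\nu(\chi^2)$. Also $\nu(\chi)^2\le\nu(\operatorname{supp}\chi)\,\nu(\chi^2)=o(\nu(\chi^2))$. Hence
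\[
\gamma\le\cE(\chi)/\operatorname{Var}_\nu(\chi)=O(e^{-c/T}).
\]
Since $\nu(f)=0$, Cauchy--Schwarz gives $\nu(f;D)^2=\nu(f;D^c)^2\le\nu(D^c)$. By (F1),
\begin{equation}\label{escape}
\nu(f^2;D)\le\frac\gamma\kappa+\frac{\nu(D^c)}{\nu(D)}\longrightarrow0 .
\end{equation}
Thus $\nu(hf^2)\ge(1-o(1))\inf_{D^c}h$, while $\nu(h)\to0$.
\end{proof}

The remaining case of the lemma is in Appendix \ref{app:one}.

\begin{proof}[\bf Proof of Theorem \ref{thm:gap}]
Fix $T$ as in Lemma \ref{lem:key}. Let $u_\eps,v_\eps$ be orthonormal eigenfunctions for $E_0(\eps),E_1(\eps)$, and let $0\le\eps'<\eps$. By (F2) applied to $Q_{\eps'}$,
\[
(E_0+E_1)(\eps)-(E_0+E_1)(\eps')\ge(\eps-\eps')\,\nu\big(h(u_\eps^2+v_\eps^2)\big).
\]
The function $E_0$ is concave, being an infimum of affine functions. As $E_0(0)=0$ and $E_0(\eps)\le\eps a$, its difference quotients are at most $a$. Since $G=(E_0+E_1)-2E_0$,
\begin{equation}\label{slope}
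\frac{G(\eps)-G(\eps')}{\eps-\eps'}\ge\nu\big(h(u_\eps^2+v_\eps^2)\big)-2a .
\end{equation}

Suppose the right side is nonpositive along a sequence $\eps\to0$. Min--max over $C_c^\infty$ gives $E_1(\eps)\to\gamma$. By compactness, a subsequence of $(u_\eps,v_\eps)$ converges in $L^2(\nu)$ and almost everywhere to an orthonormal pair $(u,f)$ with $\cE(u)=0$ and $\cE(f)\le\gamma$. So $u=\pm1$, and $f$ is an eigenfunction for $\gamma$. Fatou's lemma gives $a+\nu(hf^2)\le2a$, contradicting Lemma \ref{lem:key}. Hence \eqref{slope} is positive for all small $\eps$ and all $\eps'\in[0,\eps)$.
\end{proof}

\subsection{Concentration}\label{app:conc}
We first show that the diffusion forgets its starting point in $N$ in a time much shorter than $1/a$.

\begin{lem}\label{lem:mix}
Let $s=T^{-1/2}$. For small $T$, we have $|P_s1_A(x)-P_s1_A(y)|\le1/4$ for all $x,y\in N$ and all Borel sets $A$.
\end{lem}
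\begin{proof}
On $D$ we have $\cL e^{V/T}=(\Delta V)e^{V/T}\le Ke^{V/T}$. So $e^{V(X_t)/T-Kt}$, stopped on $\partial D$, is a supermartingale. A path from $N$ therefore reaches $\partial D$ by time $s$ with probability at most $e^{Ks-7\delta/T}\to0$.

Run copies $X,Y$ from $x,y$. Until they meet, drive $Y$ by the noise of $X$ reflected in $(X-Y)^\perp$; afterwards set $Y=X$. Before they meet or leave $D$, convexity shows that $r=|X-Y|$ satisfies $dr\le-\kappa r\,dt+\sqrt{8T}\,d\beta$, with $\beta$ a real Brownian motion. Up to that time,
\[
0<e^{\kappa t}r_t\le2\rho+\sqrt{8T}\int_0^te^{\kappa u}\,d\beta_u .
\]
The last term is a time-changed Brownian motion, with variance $4T(e^{2\kappa s}-1)/\kappa\to\infty$ at time $s$. The probability that it stays above $-2\rho$ on $[0,s]$ tends to $0$. Thus $\mathbb P(X_s\ne Y_s)\to0$, uniformly in $x,y$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:conc}]
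Let $U\subset N$, and let $B\subset U$ be a closed ball centered at $0$. Let $\phi$ be the multiple of $\phi_\eps$ with $\max_B\phi=1$. It is smooth and solves $\cL\phi=(\eps h-E_0)\phi$.

\emph{Outside $U$.} Put $\eta=\inf_{B^c}h>0$. For small $T$ we have $a\le\eta/2$, so $\eps h-E_0\ge\eps\eta/2$ off $B$. Fix a smooth $\chi:\R^d\to[0,1]$ equal to $0$ on $B$ and to $1$ off $U$. Since $\cL\chi$ is bounded uniformly for $T\le1$, we can fix $c\in(0,1/2]$ with $c|\cL\chi|\le\eta/4$. Then $g=1-c\eps\chi\ge1/2$ satisfies
\[
(-\cL+\eps h-E_0)g\ge c\eps\cL\chi+\eps\eta/4\ge0\qquad\text{off }B.
\]
The function $w=(\phi-g)_+$ is in the form domain and vanishes on $B$. Testing the inequality for $\phi-g$ against $w$ gives $\cE(w)+\nu((\eps h-E_0)w^2)\le0$, so $w=0$. Thus
\begin{equation}\label{outside}
\phi\le1\ \text{ on }\R^d,\qquad \phi\le1-c\eps\ \text{ off }U.
\end{equation}

\emph{Inside $U$.} The function $z=1-\phi$ takes values in $[0,1]$, vanishes at some $x_0\in B$, and satisfies $\cL z\le E_0\le\eps a$. By It\^o's formula,
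\[
P_sz\le z+\theta,\qquad\text{where }s=T^{-1/2},\quad\theta=\eps as=O(\eps\sqrt T).
\]
Let $A=\{z\le4\theta\}$. Markov's inequality gives $P_s1_A(x_0)\ge3/4$, so $P_s1_A\ge1/2$ on $U$ by Lemma \ref{lem:mix}. By the symmetry of $P_s$,
\[
\nu(z;U)\le2\nu(z\,P_s1_A)=2\nu(P_sz;A)\le10\,\theta .
\]
Since $\nu(U)\to1$, the mean of $\phi$ on $U$ is $1-O(\eps\sqrt T)$. For small $T$ this exceeds $1-c\eps$, and \eqref{outside} gives the first inequality.

It follows that $\mu_\eps(U)/\nu(U)>\mu_\eps(U^c)/\nu(U^c)$, which is equivalent to the second inequality. For the third, test the eigenvalue equation against $1$ to get $\eps\mu_\eps(h)=E_0(\eps)$. This is strictly less than $\eps a$, because $1$ is not an eigenfunction of $Q_\eps$.
\end{proof}

\subsection{The case of one well}\label{app:one}
Now $f^2\nu$ may stay near $0$, and we show that $f$ is then almost linear. The argument assumes nothing about other critical points, so it covers every case not yet treated.

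Tensor norms below are Hilbert--Schmidt norms. Put $\Lambda=\max_D|\nabla^3V|$. Decrease $\delta$ so that $\Lambda\rho\le\omega/8$ and $D$ is the image of a closed ball under a Morse chart $\Psi$, with $V(\Psi(y))=|y|^2/2$.

\begin{lem}\label{lem:hess}
For small $T$, every $f$ as in Lemma \ref{lem:key} satisfies $|\nabla^2f|\le K(1+|\nabla f(0)|)$ on $N$.
\end{lem}
\begin{proof}
Let $e$ be a unit eigenvector of $\nabla^2V(0)$ for $\omega$. The function $e\cdot x$, cut off outside $D$, has energy $T(1+o(1))$ and variance $(T/\omega)(1+o(1))$. So $\gamma\le5\omega/4$ for small $T$. Differentiating $\cL f=-\gamma f$ twice gives
\[
\cL f_{ij}=\sum_k\big(V_{ik}f_{kj}+V_{jk}f_{ki}+V_{ijk}f_k\big)-\gamma f_{ij}.
\]
Put $S=|\nabla^2f|$. Where $S>0$, convexity of the norm gives $S\,\cL S\ge\sum f_{ij}\cL f_{ij}$. As $2\kappa-\gamma\ge\omega/4$, at such points of $D$ we have
\begin{equation}\label{bern}
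\cL S\ge\tfrac\omega4S-\Lambda|\nabla f|.
\end{equation}

We compare $S$ with $b=1+e^{(3V/4-\delta)/T}$, for which
\[
\cL b=\tfrac34(b-1)\big(\Delta V-|\nabla V|^2/(4T)\big).
\]
For small $T$ this is negative on $D\setminus N$, and it is at most $Ke^{-\delta/(4T)}$ on $N$. Let $M=\max_DS/b$ be attained at $x$; we may assume $M>0$. Since $b$ increases along rays from $0$ in $D$, we have $|\nabla f(x)|\le|\nabla f(0)|+\rho Mb(x)$.

If $x$ is interior, then $\cL S(x)\le M\cL b(x)\le o(1)M$. By \eqref{bern} and $\Lambda\rho\le\omega/8$,
\[
(\omega/8-o(1))\,M\le\Lambda|\nabla f(0)|.
\]
If $x\in\partial D$, then $g(y)=f(x+Ty)$ solves $\Delta g-\nabla V(x+Ty)\cdot\nabla g+T\gamma g=0$ on the unit ball. There $V(x+Ty)=8\delta+O(T)$, so $\nu(f^2)=1$ gives $\|g\|_{L^2}\le KT^{-d/2}e^{4\delta/T}$. By (F3) and $b(x)\ge e^{5\delta/T}$,
\[
M\le KT^{-2-d/2}e^{-\delta/T}\longrightarrow0 .
\]
In both cases the claim follows, because $S\le2M$ on $N$.
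\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:key} in general]
Suppose that $\nu(hf^2)\le a$ along a sequence $T\to0$. Then $\nu(f^2;N^c)\le a/\inf_{N^c}h\to0$. Hence $\nu(f^2;N)\to1$ and $\nu(f;N)=-\nu(f;N^c)\to0$.

On $N$, use the coordinate $z$ given by $x=\Psi(\sqrt Tz)$. The density of $\nu$ becomes proportional to $J(\sqrt Tz)e^{-|z|^2/2}$, where $J=|\det\nabla\Psi|$, and its moments tend to those of a standard Gaussian. Put $F(z)=f(\Psi(\sqrt Tz))$, $\alpha=F(0)$ and $p=\nabla F(0)$. Lemma \ref{lem:hess} and the chain rule give
\begin{equation}\label{affine}
|\nabla^2F|\le K\sqrt T\,(1+|p|).
\end{equation}
So $F-\alpha-p\cdot z$ has norm $o(1+|p|)$ in $L^2(N,\nu)$. The two limits above now give $\alpha^2+|p|^2\to1$ and then $\alpha\to0$.

The conditional mean of $f^2$ under $\nu$, given $V=Tr^2/2$, is
\[
q(r)=\frac{\int_{S^{d-1}}F(r\xi)^2J(\sqrt Tr\xi)\,d\xi}{\int_{S^{d-1}}J(\sqrt Tr\xi)\,d\xi}.
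\]
The spherical mean of $(p\cdot\xi)^2$ is $|p|^2/d$. Thus \eqref{affine} shows that $q(r)\to r^2/d$ in $C^1[0,2\sqrt d]$, and that
\[
q(r)/r^2=1/d+o(1)+O(\sqrt Tr)\qquad\text{uniformly for }1\le r\le\sqrt{2\delta/T}.
\]
Fix $t\in(0,\delta)$ so small that, for small $T$, $q\ge2$ on $[2\sqrt d,\sqrt{2t/T}]$. By the $C^1$ convergence, $q-1$ changes sign exactly once on $[0,\sqrt{2t/T}]$, from negative to positive, at a point $r_0\to\sqrt d$.

Let $h_0$ be the value of $h$ on $\{V=Tr_0^2/2\}$, so that $h_0\to0$. Since $h$ increases with $V$, we have $(h-h_0)(q-1)\ge0$ on $\{V\le t\}$. On the fixed shell $\{t/3\le V\le t/2\}$, this product is bounded below by a positive constant. On $\{V>t\}$ we have $(h-h_0)(f^2-1)\ge-h$. By \eqref{laplace}, there is $c>0$ such that, for small $T$,
\[
\nu(hf^2)-a=\nu\big((h-h_0)(f^2-1)\big)\ge Z^{-1}\big(c\,e^{-t/(2T)}-Ke^{-t/T}\big)>0 .
\]
This is a contradiction.
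\end{proof}

\subsection{A counterexample without integrability}
\begin{proof}[\bf Proof of Proposition \ref{prop:int}]
Let $V$ be a Morse double well with global minimum $V(0)=0$, increasing on $[0,\infty)$, equal to $x^4$ for large $x$ and to $x^6$ for large $-x$. Let $f$ be a normalized eigenfunction for $\gamma$.

For fixed $T$, the function $f$ is bounded. Indeed, take $R\ge1$ large. Then $b=2-1/|x|$ satisfies $(-\cL-\gamma)b\ge0$ on $|x|\ge R$. By compactness, $\cE(w)\ge2\gamma\nu(w^2)$ whenever $w$ vanishes on $[-R,R]$. Testing against $w=(\pm f-b\max_{[-R,R]}|f|)_+1_{|x|>R}$ gives $\cE(w)\le\gamma\nu(w^2)$, so $w=0$.

For $x\ge0$, integrating the eigenvalue equation gives
\[
Tf'(x)=\gamma\int_x^\infty f(y)\,e^{(V(x)-V(y))/T}dy .
\]
For $T\le1$ the integral of the exponential is $O((1+x)^{-3})$. So on $[0,\infty)$ we have $\operatorname{osc}f\le K(\gamma/T)\sup|f|$. Since $\gamma/T\to0$ and $\nu(D\cap[0,\infty))\to1/2$, \eqref{escape} yields $\sup_{[0,\infty)}f^2\le1/2$ for small $T$.

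A high level set $\{V=t\}$ has two points. Their weights $1/|V'|$ are $t^{-3/4}/4$ on the right and $t^{-5/6}/6$ on the left. As $f$ is bounded, the conditional mean of $f^2$ given $V=t$ is less than $1$ for all $t\ge t(T)$.

Let $(T_n)$ list each of the numbers $1/j$, $j$ large, infinitely often. Let $\zeta$ be smooth, bounded and nondecreasing, with $\zeta=0$ exactly on $(-\infty,0]$. Starting from $k_0=\tanh$, define
\[
k_n=k_{n-1}+A_n\,\zeta(\cdot-t_n),\qquad t_n\ge t(T_n),\quad t_n\uparrow\infty,\quad t_1>0 .
\]
Choose $A_n>0$ so large that $\nu(k_n(V)(f^2-1))<0$ at temperature $T_n$. First-order perturbation theory for the bounded potential $h=k_n(V)$ gives $\eps_n\in(0,1/n)$ with $G(\eps_n)<G(0)$.

This inequality survives all later steps if $t_{n+1}$ is large enough. Those steps cannot lower $E_0$, and the required upper bound on $E_1$ is witnessed by a two-dimensional subspace of $C_c^\infty$, on which they do not change the form. So for $m=-\lim k_n$ and each $T=1/j$ with $j$ large, there are arbitrarily small $\eps>0$ with $G(\eps)<G(0)$.
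\end{proof}

\end{document}
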